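\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\cF}{{\cal F}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cO}{{\cal O}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{An Optimal Pruning Rule for the Lagrangian Relaxation\\ of Discrete Euclidean $k$-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Discrete Euclidean $k$-Means asks for $k$ centers, from a given set of candidates, that minimize the total squared distance from the input points to their nearest centers. Three successive algorithms for this problem run the dual-growth phase of Jain and Vazirani on its Lagrangian relaxation and then \emph{prune} the tentatively open centers. Their Lagrangian Multiplier Preserving (LMP) ratios are about $6.357$ [Ahmadian et al.], $6.129$ [Grandoni et al.] and $5.828$ [Cohen-Addad et al.].

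In this note we determine the best LMP ratio that pruning can achieve: it is exactly $5$. We give a deterministic polynomial-time pruning rule with ratio $5$ for every set of candidates. Conversely, for suitable sets of candidates no pruning rule has a smaller ratio, whatever its running time. As a side result, the bound $6.129\ldots$ is exact for the rule that it concerns, when the candidates and the maximal independent set are arbitrary. These results are specific to the Jain--Vazirani dual-growth phase; smaller ratios are known by other methods.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An instance of discrete Euclidean $k$-Means consists of a finite multiset $\cD$ of \emph{clients} in $\mathbb{R}^\ell$, a finite set $\cF\subset\mathbb{R}^\ell$ of candidate centers (or \emph{facilities}), and an integer $k$. We write $d(j,i)$ for the Euclidean distance, $c(j,i)=d^2(j,i)$, and $c(j,S)=\min_{i\in S}c(j,i)$. The task is to find $S\subseteq\cF$ of size at most $k$ that minimizes $\sum_{j\in\cD}c(j,S)$. The version in which centers may lie anywhere reduces to this one with a loss of $1+\eps$ (see, e.g., \cite{GORSV22}).

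The primal-dual method of Jain and Vazirani \cite{JV01} replaces the bound $k$ by a price $\lambda$ per facility, and treats the resulting Facility Location problem in two phases. The \emph{dual-growth} phase produces a set of tentatively open facilities, and the \emph{pruning} phase selects a subset of them. The quality of the outcome is measured by its LMP ratio, defined in Section \ref{sec:prelim}.

For several years, progress on the LMP ratio for Euclidean $k$-Means came from the pruning phase alone. The original rule has ratio $9$. Ahmadian et al.~\cite{ANSW20} introduced a less aggressive rule $JV(\delta)$ and obtained about $6.357$. Grandoni et al.~\cite{GORSV22} sharpened the analysis of that rule to
$$
\rho_0:=(1+\sqrt{\delta_0})^2=\frac{\delta_0/4}{\delta_0/2-1}\simeq 6.129,
$$
where the second equality defines $\delta_0\simeq 2.1777$. Cohen-Addad, Esfandiari, Mirrokni and Narayanan \cite{CEMN22} reached $3+2\sqrt2\simeq5.828$ with a randomized rule, and derived from it a $5.912$ approximation for $k$-Means. As far as we know, theirs is the best pruning rule in the literature. The later improvements abandon this dual-growth phase. They give a $4+\eps$ approximation by dual fitting \cite{CCG26}, the same factor and LMP ratio $11/3$ by iterative rounding \cite{BGH26}, and a $3+\ln2+\eps$ approximation by spectral dual fitting \cite{ACC26}.

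This leaves open where the sequence $9$, $6.357$, $6.129$, $5.828$ ends. How much of the loss is due to the pruning rule, and how much is unavoidable once the duals have been grown? We answer this question exactly.

\begin{theorem}\label{thr:main}
There is a deterministic polynomial-time pruning rule with LMP ratio $5$. More precisely, for all $\cD$, $\cF$ in $\mathbb{R}^\ell$ and $\lambda>0$, given the dual solution $\alpha$ of the Jain--Vazirani dual-growth phase, it selects a set $S$ of tentatively open facilities such that
$$
\sum_{j\in\cD}c(j,S)\le 5\Big(\sum_{j\in\cD}\alpha_j-\lambda|S|\Big).
$$
\end{theorem}

\begin{theorem}\label{thr:LB}
For every $\rho<5$ there is a Euclidean instance $(\cD,\cF,\lambda)$ on which no subset of the tentatively open facilities is an LMP $\rho$-approximation.
\end{theorem}

Theorem \ref{thr:LB} compares with the optimum of the LP, and not merely with the dual solution $\alpha$. It is therefore a limit on the algorithms themselves, independent of how they are analyzed. We are not aware of an earlier lower bound of this kind. We also observe that a new rule is needed to get below $\rho_0$ for general $\cF$.

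\begin{theorem}\label{thr:JV}
For every $\delta\ge2$ and $\rho<\rho_0$ there is an instance $(\cD,\cF,\lambda)$ on the line on which $JV(\delta)$, for some choice of its maximal independent set, is not an LMP $\rho$-approximation.
\end{theorem}

Theorem \ref{thr:main} is proved in Section \ref{sec:pruning}, and the other two in Section \ref{sec:lb}. Our rule keeps the output of $JV(20/9)$ and opens each facility of a second set $Q$ at random. Adding random facilities to an independent set is an idea of \cite{CEMN22}. We also use the centroid bound of \cite{ANSW20} and the averaging step of \cite{GORSV22}. The new ingredient is the choice of $Q$. The earlier rules look at conflicts between \emph{pairs} of facilities, whereas we reject a facility if it would complete a \emph{set} of facilities, of any size, whose variance is too small. Such a rejection places the facility near the center of mass of the rest of the set. This is more informative than closeness to one other facility, and it lets us avoid the triangle inequality in the critical case.

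Two remarks on scope are in order. First, our results concern the Lagrangian relaxation, and they do not improve the best approximation ratio known for $k$-Means. Second, the lower bounds treat $\cF$ as part of the input, as all the LMP guarantees quoted above do. If $\cF$ is required to contain the centroids of small sets of clients, then Theorem \ref{thr:main} still applies, but we do not know whether it is optimal.

\subsection{Preliminaries}
\label{sec:prelim}

For $\lambda>0$, let $OPT(\lambda)$ be the value of the Facility Location LP
$$
\min\Big\{\sum_{i\in\cF,\,j\in\cD}c(j,i)x_{ij}+\lambda\sum_{i\in\cF}y_i\;:\;\sum_{i\in\cF}x_{ij}\ge1\ \ \forall j,\quad 0\le x_{ij}\le y_i\ \ \forall i,j\Big\}.
$$
Up to the constant $-\lambda k$, this is the Lagrangian relaxation of the standard LP for $k$-Means. Its dual is
$$
\max\Big\{\sum_{j\in\cD}\alpha_j\;:\;\sum_{j\in\cD}\max\{0,\alpha_j-c(j,i)\}\le\lambda\ \ \forall i\in\cF,\quad\alpha\ge0\Big\}.
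$$
A nonempty set $S\subseteq\cF$ is an \emph{LMP $\rho$-approximation} if
$$
\sum_{j\in\cD}c(j,S)\le\rho\,(OPT(\lambda)-\lambda|S|).
$$
By weak duality, the inequality in Theorem \ref{thr:main} implies this with $\rho=5$.

We need two standard identities. Consider points $a$ with masses $m_a>0$, total mass $W$ and center of mass $\mu$. Their \emph{inertia} is $\sigma=\sum_a m_a\,c(a,\mu)$. For every point $x$,
\begin{equation}\label{eq:centroid}
\sum_a m_a\,c(x,a)=\sigma+W\,c(x,\mu).
\end{equation}
If a second system has parameters $W',\mu',\sigma'$, then the union of the two has inertia
\begin{equation}\label{eq:merge}
\sigma+\sigma'+\frac{WW'}{W+W'}\,c(\mu,\mu').
\end{equation}

\section{A Pruning Rule with LMP Ratio $5$}
\label{sec:pruning}

Section \ref{sec:JV} recalls the facts that we need about $JV(\delta)$, and Section \ref{sec:rule} describes the new rule. In Section \ref{sec:rejected} we show that each rejected facility has a good random substitute. Section \ref{sec:clients} bounds the cost of each client, and Section \ref{sec:derand} completes the proof.

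\subsection{The Dual-Growth Phase and $JV(\delta)$}
\label{sec:JV}

All the variables $\alpha_j$ start at $0$ and increase at unit speed. A facility joins the set $\cO$ of \emph{tentatively open} facilities when its dual constraint becomes tight. A variable $\alpha_j$ stops as soon as $\alpha_j\ge c(j,i)$ for some $i\in\cO$. When all the variables have stopped, define
$$
N(j)=\{i\in\cO:\alpha_j>c(j,i)\}\quad(j\in\cD),\qquad t_i=\max\{\alpha_j:i\in N(j)\}\quad(i\in\cO).
$$
Since $\lambda>0$, each $t_i$ is well defined and positive. The vector $\alpha$ is dual feasible and has the following properties.
\begin{itemize}
\item[(P1)] For $i\in\cO$, $\sum_{j:\,i\in N(j)}(\alpha_j-c(j,i))=\lambda$.
\item[(P2)] If $i\in N(j)$, then $t_i\ge\alpha_j$.
\item[(P3)] Every client $j$ has a \emph{witness}, that is, some $w\in\cO$ with $c(j,w)\le\alpha_j$ and $t_w\le\alpha_j$.
\end{itemize}
The first two hold by definition. For (P3), take the facility $w$ that stops $\alpha_j$, and note that every $\alpha_{j'}$ with $w\in N(j')$ stops no later than the time at which $w$ joins $\cO$.

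The rule $JV(\delta)$ of \cite{ANSW20} declares $i,i'\in\cO$ adjacent if they belong to a common set $N(j)$ and $c(i,i')\le\delta\min\{t_i,t_{i'}\}$. It returns a maximal independent set of this graph. Let $B$ be an output of $JV(20/9)$. Independence and maximality give:
\begin{itemize}
\item[(P4)] If $b,b'\in B\cap N(j)$ are distinct, then $c(b,b')>\frac{20}{9}\min\{t_b,t_{b'}\}$.
\item[(P5)] For $i\in\cO$, $c(i,B)\le\frac{20}{9}t_i$.
\end{itemize}

\subsection{The New Rule}
\label{sec:rule}

For $r\ge0$ let $q_r=(3/5)^r$ and $p_r=1-q_r$. We use the thresholds
$$
g_1=0,\qquad g_r=r-2+\tfrac65\,q_r\quad(r\ge2).
$$
In particular $g_2=0.432$ and $g_3=1.2592$.

Let $\cY$ be the family consisting of the empty set, the singletons of $B$, and the sets $B\cap N(j)$ for $j\in\cD$. Consider $X\subseteq\cO\setminus B$ and $Y\in\cY$, not both empty. Give mass $1$ to each point of $X$ and mass $\frac{5|Y|-1}{2|Y|}$ to each point of $Y$. We denote the total mass by $W(X,Y)$ and the inertia by $\sigma(X,Y)$. For $X\ne\emptyset$, define the scale
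$$
t(X,Y)=\begin{cases}\min_{a\in X}t_a&\text{if }|Y|\le1,\\ \min_{a\in X\cup Y}t_a&\text{if }|Y|\ge2,\end{cases}
$$
and call the pair $(X,Y)$ \emph{spread} if
$$
\sigma(X,Y)\ge\begin{cases}g_{|X|}\cdot t(X,Y)&\text{if }Y=\emptyset,\\ (W(X,Y)-2)\cdot t(X,Y)&\text{if }Y\ne\emptyset.\end{cases}
$$
A nonempty set $X$ is \emph{admissible} if $(X,Y)$ is spread for every $Y\in\cY$.

Fix a linear order of $\cO$ in which $t_i$ is non-decreasing. Starting from $Q=\emptyset$, we scan the facilities $i\in\cO\setminus B$ in this order. The \emph{test sets} of $i$ are
$$
\{i\},\qquad\{a,i\}\ \text{ for }a\in Q,\qquad(Q\cap N(j))\cup\{i\}\ \text{ for each }j\text{ with }i\in N(j).
$$
If all of them are admissible, we add $i$ to $Q$. Otherwise $i$ is \emph{rejected}. The scan takes polynomial time. At the end, we form $R\subseteq Q$ by including each element independently with probability $2/5$, and we open
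$$
S=B\cup R.
$$
Thus a set of $r$ facilities of $Q$ meets $R$ with probability $p_r$. The following invariant holds throughout the scan.
\begin{itemize}
\item[(P6)] A nonempty set $X\subseteq Q$ is admissible if $|X|\le2$, or if $X=Q\cap N(j)$ for some $j$.
\end{itemize}
Indeed, such a set was a test set when its last element joined $Q$.

\subsection{Substitutes for Rejected Facilities}
\label{sec:rejected}

\begin{lemma}\label{lem:rejected}
Let $i$ be a rejected facility, and let $S_i$ consist of $B$ and the elements of $R$ that precede $i$. Then, for every point $x$,
$$
\E[c(x,S_i)]\le2\,c(x,i)+3\,t_i.
$$
\end{lemma}

\begin{proof}
Place the origin at $i$. Any random point $Z\in S_i$ satisfies
$$
\E[c(x,S_i)]\le\|x\|^2-2\langle x,\E Z\rangle+\E\|Z\|^2\le2\|x\|^2+\|\E Z\|^2+\E\|Z\|^2.
$$
So it is enough to construct $Z$, possibly using additional randomness, such that
$$
T:=\|\E Z\|^2+\E\|Z\|^2\le3t_i.
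$$
Since $i$ was rejected, there are a test set $X\cup\{i\}$, with $i\notin X$, and a set $Y\in\cY$ such that $(X\cup\{i\},Y)$ is not spread. The elements of $X$ belong to $Q$ and precede $i$. By (P6), $X$ is empty or admissible. The pair $(\{i\},\emptyset)$ is spread, so $X\cup Y\ne\emptyset$. Let $r=|X|$, $p=p_r$ and $q=q_r$. Let $W$, $\mu$ and $\sigma$ be the total mass, center of mass and inertia of $(X,Y)$.

\paragraph{Case 1: $Y\ne\emptyset$.} Let $t=t(X\cup\{i\},Y)\le t_i$ and $s=|Y|$. We claim that
\begin{equation}\label{eq:before}
\sigma\ge(W-2)\,t.
\end{equation}
If $X\neq\emptyset$, this follows from admissibility, since $t(X,Y)\ge t$ and $W\ge2$. If $X=\emptyset$ and $s=1$, both sides vanish. If $X=\emptyset$ and $s\ge2$, every mass is at least $9/4$, and (P4) gives
$$
\sigma\ge\frac94\cdot\frac1s\sum_{\{b,b'\}\subseteq Y}c(b,b')\ge\frac94\cdot\frac{s-1}{2}\cdot\frac{20}{9}\,t=\frac52(s-1)\,t=(W-2)\,t.
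$$
On the other hand, $(X\cup\{i\},Y)$ is not spread, so by \eqref{eq:merge}
\begin{equation}\label{eq:after}
\sigma+\frac{W}{W+1}\|\mu\|^2<(W-1)\,t.
\end{equation}

Since $(5/3)^r\ge1+r/2$, we have $p\ge\frac{r}{r+2}\ge\frac rW$. When $X\cap R\ne\emptyset$, with probability $\frac{r}{pW}$ we let $Z$ be a uniform element of $X\cap R$. In all other cases $Z$ is a uniform element of $Y$. By symmetry, each point of $X\cup Y$ is chosen with probability proportional to its mass. Hence \eqref{eq:centroid}, \eqref{eq:after} and \eqref{eq:before}, in this order, give
$$
T=2\|\mu\|^2+\frac\sigma W\le2\Big(1+\frac1W\Big)\big((W-1)t-\sigma\big)+\frac\sigma W\le2\Big(1+\frac1W\Big)t+\Big(1-\frac2W\Big)t=3t\le 3t_i.
$$

\paragraph{Case 2: $Y=\emptyset$.} Here $r\ge1$. Let $t=\min_{a\in X}t_a\le t_i$. By (P5) there is $b\in B$ with $\|b\|^2\le\frac{20}9t_i$. The pairs $(X,\emptyset)$ and $(X,\{b\})$ are spread, while $(X\cup\{i\},\emptyset)$ is not. All three have scale $t$, and $b$ has mass $2$ in the second pair. By \eqref{eq:merge}, these three facts read
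\begin{equation}\label{eq:three}
\sigma\ge g_rt,\qquad\|\mu-b\|^2\ge\Big(1+\frac r2\Big)\Big(t-\frac\sigma r\Big),\qquad\|\mu\|^2<\Big(1+\frac1r\Big)(g_{r+1}t-\sigma).
\end{equation}
Let $Z$ be a uniform element of $X\cap R$ if this set is nonempty, and let $Z=b$ otherwise. Then $\E Z=p\mu+qb$, and
$$
\|\E Z\|^2=p\|\mu\|^2+q\|b\|^2-pq\|\mu-b\|^2,\qquad\E\|Z\|^2=p\Big(\|\mu\|^2+\frac\sigma r\Big)+q\|b\|^2.
$$
The last two inequalities in \eqref{eq:three} now yield
$$
T\le\frac{40}9q\,t_i+2p\Big(1+\frac1r\Big)(g_{r+1}t-\sigma)+\frac{p\sigma}r-pq\Big(1+\frac r2\Big)\Big(t-\frac\sigma r\Big).
$$
The coefficient of $\sigma$ is $p(-2-\frac1r+\frac qr+\frac q2)<0$, so we may replace $\sigma$ by $g_rt$. This gives $T\le\frac{40}9q\,t_i+K_r\,t$, where
$$
K_r=2p\Big(1+\frac1r\Big)(g_{r+1}-g_r)+\frac{p\,g_r}{r}-pq\Big(1+\frac r2\Big)\Big(1-\frac{g_r}r\Big).
$$
The bound is linear in $t\in[0,t_i]$, and at $t=0$ it is at most $\frac83t_i$. It remains to check that $\frac{40}9q+K_r\le3$.

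For $r=1$ we have $\frac{40}9q=\frac83$ and $K_1=1.6\cdot0.432-0.36=0.3312<\frac13$. For $r\ge2$, substituting $g_{r+1}-g_r=1-0.48q$ and $1-\frac{g_r}r=\frac{2-1.2q}r$ gives
$$
\frac{40}9q+K_r-3=q\Big(\frac{13}9-L_r\Big),\qquad L_r:=p\,(1.96-0.6q)+\frac pr\,(1.76-1.2q).
$$
One has $L_2>1.54$ and $L_3>1.82$. For $r\ge4$ we have $q\le0.1296$, and the first term of $L_r$ alone exceeds $1.63$. In each case $L_r>\frac{13}9$.
\end{proof}

\subsection{The Cost of a Client}
\label{sec:clients}

\begin{lemma}\label{lem:client}
For every client $j$,
$$
\E[c(j,S)]\le5\Big(\alpha_j-\sum_{i\in N(j)}\Pr[i\in S]\,(\alpha_j-c(j,i))\Big).
$$
\end{lemma}

\begin{proof}
By (P3), $\alpha_j>0$, and we rescale so that $\alpha_j=1$. Let
$$
X=Q\cap N(j),\quad Y=B\cap N(j),\quad r=|X|,\quad s=|Y|,\quad\Delta=\sum_{a\in X}c(j,a),\quad\Gamma=\sum_{b\in Y}c(j,b).
$$
We have to prove that
\begin{equation}\label{eq:goal}
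\E[c(j,S)]\le5-5(s-\Gamma)-2(r-\Delta).
\end{equation}
By (P2), $t_a\ge1$ for all $a\in X\cup Y$. By (P6), $X$ is empty or admissible. We distinguish four cases.

\paragraph{Case A: $s\ge1$.} The argument for \eqref{eq:before}, with $t=1$, shows that $\sigma(X,Y)\ge W(X,Y)-2$. By \eqref{eq:centroid},
$$
2\Delta+\Big(5-\frac1s\Big)\Gamma\ge2\sigma(X,Y)\ge2r+5s-5.
$$
So the right-hand side of \eqref{eq:goal} is at least $\Gamma/s\ge c(j,B)$, as required.

\medskip
From now on $s=0$, and the right-hand side of \eqref{eq:goal} is $5-2r+2\Delta$. Let $w$ be the \emph{first} witness of $j$ in our order. By (P5) and the inequality $(u+v)^2\le\frac83u^2+\frac85v^2$,
\begin{equation}\label{eq:backup}
c(j,B)\le\Big(d(j,w)+\sqrt{20/9}\Big)^2\le\frac83\,c(j,w)+\frac{32}9\le\frac{56}9.
\end{equation}
Let $\Phi=\E[c(j,S\setminus X)]\le c(j,B)$, and write $p=p_r$ and $q=q_r$. If $r\ge1$, we can connect $j$ to a uniform element of $X\cap R$ whenever there is one. Since $S\setminus X$ is independent of $X\cap R$, we get $\E[c(j,S)]\le\frac pr\Delta+q\Phi$. Thus, for $r\ge1$, inequality \eqref{eq:goal} follows from
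\begin{equation}\label{eq:suff}
\Big(2-\frac pr\Big)\Delta\ge2r-5+q\Phi.
\end{equation}
Note also that, for $r\geq 1$, \eqref{eq:centroid} gives $\Delta\ge\sigma(X,\emptyset)\ge g_r$.

\paragraph{Case B: $s=0$ and $r\ge4$.} Here $q\le0.1296$ and $rq\le0.5184$, so $p(2-1.2q)>1.6>3rq$. Hence
$$
\Big(2-\frac pr\Big)g_r=2r-5+3.4q+\frac pr(2-1.2q)\ge2r-5+6.4q.
$$
Since $\Phi\le\frac{56}9<6.4$, this proves \eqref{eq:suff}.

\paragraph{Case C: $s=0$, $r\le3$ and $w\notin X$.} We first show that $\Phi\le5$. If $w\in B$, then $\Phi\le1$. If $w\in Q$, then $\Phi\le\frac25+\frac35\cdot\frac{56}9<5$. Suppose that $w$ was rejected. No facility of $N(j)$ precedes $w$, because it would be an earlier witness of $j$. Therefore $S_w\subseteq S\setminus X$, and Lemma \ref{lem:rejected} gives $\Phi\le2c(j,w)+3t_w\le5$.

This settles $r=0$. For $r=1$, the right-hand side of \eqref{eq:suff} is at most $0$. For $r=3$, it is at most $2.08$, while the left-hand side is at least $(2-\frac{0.784}{3})g_3>2.18$.

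For $r=2$, inequality \eqref{eq:suff} reads $1+1.68\Delta\ge0.36\Phi$. This is clear if $\Delta\ge\frac12$, so assume that $\Delta<\frac12$. Write $X=\{a,a'\}$ with $t_a\le t_{a'}$. Then $c(a,a')=2\sigma(X,\emptyset)\ge2g_2t_a\ge\frac45t_a$, and (P5) gives $d(a,B)\le\frac53d(a,a')$. By the triangle and Cauchy--Schwarz inequalities,
$$
\Phi\le c(j,B)\le\Big(\frac83d(j,a)+\frac53d(j,a')\Big)^2\le\frac{89}9\Delta.
$$
Hence $0.36\Phi\le3.56\Delta\le1+1.68\Delta$.

\paragraph{Case D: $s=0$, $r\le3$ and $w\in X$.} We prove \eqref{eq:goal} directly. Let $X'=X\setminus\{w\}$ and $\Delta'=\Delta-c(j,w)$. Connect $j$ to a uniform element of $X'\cap R$ if there is one, otherwise to $w$ if $w\in R$, and otherwise to $B$. By \eqref{eq:backup}, the expected cost given that $X'\cap R=\emptyset$ is at most
$$
\frac25c(j,w)+\frac35\Big(\frac83c(j,w)+\frac{32}9\Big)=2(\Delta-\Delta')+\frac{32}{15}.
$$
For $r=1$ this is less than $3+2\Delta$. For $r=2$,
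$$
\E[c(j,S)]\le0.4\Delta'+1.2(\Delta-\Delta')+1.28\le1.2\Delta+1.28\le1+2\Delta,
$$
because $0.8\Delta\ge0.8g_2>0.28$. For $r=3$, the pair $X'$ is admissible by (P6), so $\Delta'\ge g_2$. Then
$$
\E[c(j,S)]\le0.32\Delta'+0.72(\Delta-\Delta')+0.768\le2\Delta-1,
$$
because $1.28\Delta+0.4\Delta'\ge1.28g_3+0.4g_2>1.78>1.768$.
\end{proof}

\subsection{From the Random Set to a Deterministic Rule}
\label{sec:derand}

Summing Lemma \ref{lem:client} over the clients and using (P1), we obtain
$$
\E\Big[\sum_{j\in\cD}c(j,S)+5\lambda|S|\Big]\le5\sum_{j\in\cD}\alpha_j.
$$
The facilities are opened independently, so $\E[c(j,S)]$ can be computed exactly by sorting them by distance from $j$. This remains true after some of the random choices are fixed. We can therefore decide the elements of $Q$ one at a time, without ever increasing the conditional expectation of the quantity in brackets. The resulting set proves Theorem \ref{thr:main}.

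\section{Lower Bounds}
\label{sec:lb}

\subsection{Arbitrary Pruning Rules}

We prove Theorem \ref{thr:LB}. The idea is to let a few clients pay for many facilities at once, so that the dual growth stops just before the useful facilities become tight. The instance uses two consecutive layers of a hypercube, an incidence structure also used in hardness reductions for $k$-Means \cite{CKL22}.

Fix an integer $h>40$, and let $\ell=h^2+h-1$ and $\lambda=1$. Let $e_1,\dots,e_\ell$ be the standard basis. For each $A\subseteq\{1,\dots,\ell\}$ of size $h-1$, put $h$ \emph{inner} clients at $v_A=3\sum_{y\in A}e_y$. For each of the $h^2$ indices $x\notin A$, create
\begin{itemize}
\item a facility at $v_A+e_x$, called a \emph{decoy};
\item one \emph{outer} client at $v_A+2e_x$;
\item a facility at $v_A+3e_x$, called a \emph{hub}.
\end{itemize}
A hub depends only on $A\cup\{x\}$, so it is shared by $h$ pairs $(A,x)$. If $M$ is the number of outer clients, then there are $M$ decoys, $M/h$ hubs and $M/h$ inner clients.

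The outer client of $(A,x)$ is at distance $1$ from its own decoy. Its squared distance from the decoy of any other pair $(A',x')$ is at least $5$. Indeed, for $A=A'$ it equals $4+1$. For $A\ne A'$, a coordinate in $A\setminus A'$ contributes at least $4$ and a coordinate in $A'\setminus A$ contributes at least $1$. An outer client is also at distance $1$ from its own hub, and the inner clients at $v_A$ are at distance $1$ from the decoys $v_A+e_x$. All remaining client--facility distances are at least $3$.

Consider the dual-growth phase. Nothing is paid before time $1$. After that, each decoy is paid at rate $h+1$ and each hub at rate $h$. At time $1+\frac1{h+1}$ all decoys become tight and all variables stop. Thus $\cO$ is the set of decoys, and every nonempty $S\subseteq\cO$ satisfies
$$
\sum_{j\in\cD}c(j,S)\ge|S|+5(M-|S|)=5M-4|S|.
$$
On the other hand, opening all the hubs shows that
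$$
OPT(\lambda)\le M+\frac{9M}h+\frac Mh=\Big(1+\frac{10}h\Big)M.
$$
Suppose that $S$ is an LMP $\rho$-approximation. Then it is also an LMP $\rho'$-approximation for $\rho'=\max\{\rho,4\}$, and so
$$
5M\le\sum_{j\in\cD}c(j,S)+\rho'|S|\le\rho'\Big(1+\frac{10}h\Big)M.
$$
Since $h>40$, this forces $\rho'>4$, and hence $\rho=\rho'\ge5/(1+10/h)$. Taking $h$ large proves Theorem \ref{thr:LB}.

\subsection{The Rule $JV(\delta)$}

We prove Theorem \ref{thr:JV} with two instances on the line, one for each expression for $\rho_0$. Let $u=\sqrt{\delta_0}\in(\sqrt2,2)$, and let $m$ be a large integer.

\paragraph{Case 1: $\delta\ge\delta_0$.} Take $\cF=\{0,u\}$ and $\lambda=1-u^2/4$. Put one client at $u/2$ and $m$ clients at $u+1$. Both facilities become tight at time $1$, when all variables stop. They are adjacent, so $JV(\delta)$ may return $\{0\}$, whose connection cost is at least $m(1+u)^2$. Opening $u$ gives $OPT(\lambda)\le m+1$. The ratio is therefore at least $\frac m{m+1}\rho_0$.

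\paragraph{Case 2: $\delta<\delta_0$.} Take $\cF=\{u,2u,\dots,2mu\}$ and $\lambda=2(1-u^2/4)$. Put one client at $(i+\frac12)u$ for $i=0,\dots,2m$. All facilities become tight at time $1$, and no two are adjacent. So $JV(\delta)$ returns $S=\cF$, with connection cost $(2m+1)u^2/4$. The same connection cost is achieved by the $m+1$ facilities $u,3u,\dots,(2m-1)u$ and $2mu$. Hence
$$
OPT(\lambda)-\lambda|S|\le(2m+1)\frac{u^2}4-(m-1)\lambda=2m\Big(\frac{\delta_0}2-1\Big)+O(1),
$$
and the ratio is at least $\frac{\delta_0/4}{\delta_0/2-1}-o(1)=\rho_0-o(1)$. Theorem \ref{thr:JV} follows.

\end{document}
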